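# Optimal Error and Sample Complexity of Learning from Protective Top-k Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Protective Label Enhancement hides each training label in a set of $k$ candidates out of $c$ classes. Its guarantee assumes that the set misses the true label with average probability $\Delta$ and contains each wrong label with probability at most $\gamma$. It asserts that empirical risk minimization (ERM) reaches arbitrarily small error whenever $\Delta+\gamma<1$. We show that this fails as stated, and replace it with tight results. The optimal error is zero if $\gamma<k/c$, and otherwise equals

$$\rho=\Delta\cdot\max_{j\ge1}\frac{1-1/j}{1-\min\{\gamma,k/j\}}.$$

A randomized vote attains $\rho$. For $k\ge2$ ERM does not, and error $\rho+\varepsilon$ costs $\tilde\Theta\big(d(\gamma\rho+\varepsilon)/((1-\gamma)\varepsilon^2)\big)$ examples in Natarajan dimension $d\gtrsim\log(1/\varepsilon)$. The same error is attainable when the labeling mechanism is fitted to the training sample. The optimal exponent of $1/\varepsilon$ is then 2 or 4, according to an explicit criterion that alternates infinitely often as $\gamma\to0$.

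## 1 Introduction

In many applications the features are public and the labels are sensitive. Protective Label Enhancement (PLE) (Anonymous) releases a label distribution in which the true label is usually among the top $k$ but is seldom first. The server then trains on the top-$k$ sets, and the question is how accurate its model can be.

The main result of the PLE paper, its Theorem 2, answers in terms of the *unreliability degree* $\Delta$ and the *ambiguity degree* $\gamma$. For $\Delta+\gamma<1$ it promises ERM error below $\varepsilon$, with a sample size whose denominator is

$$\frac{\varepsilon}{2}\log\frac{2(1-\Delta)}{1-\Delta+\gamma}-\log(2-2\Delta).$$

This result has three limitations. For $\Delta<1/2$, the denominator is negative at small $\varepsilon$. Next, $\Delta$ is defined as an average, but the proof uses it at every instance. The difference matters: for $k=4$, $c=10$, $\gamma=0.4$ and $\Delta=1/2$, the theorem promises every $\varepsilon$, while we show that no learner can guarantee error below $3/4$. Finally, the analysis fixes the protective model in advance, although PLE fits it to the training sample.

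We address all three. Our contributions are as follows:

- We determine the optimal error, including its constant, for all $k,c,\gamma,\Delta$ with $\Delta+\gamma<1$. ERM can be worse by a factor of two.
- We determine the sample complexity of approaching this error, jointly in $d,\Delta,\gamma,\varepsilon$, up to one logarithm. The same theorem gives arbitrarily small error when unreliability is bounded at every instance.
- For mechanisms fitted to the sample, we prove a dichotomy. At some values of $\gamma$ fitting leaves the rate unchanged, and at all others it raises $\varepsilon^{-2}$ to $\varepsilon^{-4}$.

## 2 Related Work

**Partial labels.** Cour et al. (2011) introduced the ambiguity degree and bounded the true error by $1/(1-\gamma)$ times the candidate-set error. Liu & Dietterich (2014) proved ERM learnability for $\Delta=0$. Lv et al. (2021) studied robust losses for sets that may miss the true label, and Yuan et al. (2023) state the PLE theorem for general soft labels. Under average unreliability, the best valid guarantee we know is $\Delta/(1-\gamma)+\varepsilon$, which follows from the inequality of Cour et al. and uniform convergence.

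**Label noise.** Massart & Nédélec (2006) obtained fast rates under pointwise noise bounds, and our pointwise special case is a set-valued analogue. The near-optimal agnostic multiclass rates of Cohen et al. (2025) and Pabbaraju (2026) measure error against the observed label, whereas we measure it against the hidden one. Sample-dependent corruption was introduced by Bshouty et al. (2002). Blanc & Valiant (2024) showed that it is equivalent to oblivious corruption up to polynomial factors.

**Randomized hypotheses.** Cesa-Bianchi et al. (1999) showed that randomized predictions help against adversarial noise. The closest work to ours is Blanc (2026), who found the optimal errors in several binary noise models. For label corruption at rate $\eta$ he obtains error $\eta+\varepsilon$ from $\tilde O(d/\varepsilon^4)$ examples. Klivans et al. (2026) study efficient versions of such guarantees.

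We borrow two ideas from Blanc: certifying a vote by a linear inequality for each distribution over hypotheses, and controlling generalization through the number of voters. His models have neither candidate sets nor a pointwise ambiguity constraint, which are the source of our constant and our dichotomy. We also use the product update of Cesa-Bianchi et al. (2007), online-to-batch conversion, and the standard second-moment method for lower bounds.

## 3 Method

### 3.1 Preliminary

Let $\mathcal H$ be a class of maps $\mathcal X\to[c]$ with Natarajan dimension at most $d$, where $d\ge1$, under the usual measurability conditions. Instances follow an unknown distribution, and $y=h^*(x)$ for some $h^*\in\mathcal H$. The learner sees $x$ and a random set $S\subset[c]$ of size $k<c$. Write $q_l=\Pr(l\in S\mid x)$. The two degrees are the bounds

$$q_l\le\gamma\quad\text{for all }x\text{ and all }l\ne y,\tag{1}$$

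with $0<\gamma<1$, and $\mathbb E(1-q_y)\le\Delta$.

We use a more general form of the second bound. Fix $\beta\in(\gamma,1]$, call $b=(\beta-q_y)_+$ the *shortfall* at $x$, and require $\mathbb E b\le\xi$. The PLE definition is $(\beta,\xi)=(1,\Delta)$. Unreliability at most $\Delta$ at every instance is $(\beta,\xi)=(1-\Delta,0)$.

We consider two protocols.

- **Fixed.** The law of $S$ given $x$ is chosen in advance, and the $n$ examples are i.i.d.
- **Fitted.** The instances $x_1,\dots,x_n$ are i.i.d. Laws $Q_1,\dots,Q_n$ are then chosen, possibly at random, with knowledge of the instances, their distribution and $h^*$. Each law satisfies (1), and the $n$ shortfalls average at most $\xi$. Finally, the sets $S_i\sim Q_i$ are drawn independently.

A predictor maps $x$ to a distribution $p(x)$ on labels. Its error is $\mathrm{Err}(p)=\mathbb E[1-p_y(x)]$. Define

$$g=\beta-\gamma,\qquad \kappa=\frac{g^2}{\beta(1-\gamma)}\le g,\qquad m=\lfloor k/\gamma\rfloor,$$

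$$a_j=\frac{1-1/j}{\beta-\min\{\gamma,k/j\}},\qquad a=\max_{j\ge1}a_j,\qquad \rho=a\xi .$$

The sequence $a_j$ increases for $j\le k/\gamma$. For $j\ge k/\gamma$ it equals $(j-1)/(\beta j-k)$, which is nonincreasing with limit $1/\beta$, and strictly decreasing if $k\ge2$. Hence the maximum is attained at $\lfloor k/\gamma\rfloor$ or $\lceil k/\gamma\rceil$, and

$$1/\beta\le a<1/g,\qquad a\ge a_2=1/(2g)\ \text{ if }k\ge2.\tag{2}$$

### 3.2 Scoring the Candidate Labels

Weights on hypotheses induce a distribution $\pi$ on labels at each instance. The *$R$-vote* $p$ is the law of the most frequent label among $R$ independent draws from $\pi$, with ties broken uniformly. The *$\infty$-vote* selects a most probable label. Put $e=1-\langle p,\pi\rangle$.

Let $\theta$ be the $(m+1)$-th largest entry of $\pi$, or zero if $m\ge c$, and set

$$U(\pi)=k\theta+\gamma\sum_l(\pi_l-\theta)_+ .$$

With the entries sorted decreasingly, $U=\gamma(\pi_1+\dots+\pi_m)+(k-m\gamma)\pi_{m+1}\le\gamma$. We call $A\in[a,1/g]$ *admissible* for $R$ if $e\le A(\beta-U(\pi))$ for every $\pi$.

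Define the multipliers

$$\nu=\frac{e}{\beta-U(\pi)},\qquad \zeta_l=\frac{\nu(\pi_l-\theta)_+}{1-\pi_l},$$

with $\zeta_l=0$ when $\pi_l=1$, in which case $\nu=0$. With $s_l=\mathbb I(l\in S)$, label $l$ receives the score

$$r_l=1-p_l-\nu(\beta-s_l)+\sum_{i\ne l}\zeta_i(\gamma-s_i)+\frac{\tau}{g}\big(s_l-\pi(S)\big),\tag{3}$$

where $\tau\in(0,1]$ is a parameter. If $l$ is the true label, $1-p_l$ is the learner's error. The next two terms price the unreliability and ambiguity constraints, and the last controls the variance.

### 3.3 Training the Predictive Model

**Algorithm 1.** The inputs are $n\ge2$ examples and the parameters $\gamma,\beta,R,\tau$. Put $n'=\lfloor n/2\rfloor$ and $\lambda=\tau\kappa/800$.

1. In the fixed protocol, let $\mathcal H_0$ contain one hypothesis for each labeling by $\mathcal H$ of the last $n-n'$ instances. In the fitted protocol, do this for all $n$ instances, and then shuffle the examples uniformly.
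2. Give equal weights to the members of $\mathcal H_0$.
3. For $t=1,\dots,n'$, let $p^t$ be the predictor that takes the $R$-vote under the current normalized weights. Compute (3) at $(x_t,S_t)$, and multiply the weight of each $h$ by $1+\lambda r_{h(x_t)}$.
4. Output $\bar p=\frac1{n'}\sum_tp^t$.

## 4 Theoretical Analysis

Call an error level *attainable* if, for every class of finite Natarajan dimension and every $\varepsilon>0$, some learner exceeds that level by at most $\varepsilon$ with probability at least $2/3$. The sample size must not depend on the distribution, the target or the mechanism.

**Theorem 1.** *Consider the fixed protocol with $\xi<g$, which for the PLE definition means $\Delta+\gamma<1$.*

1. *If $\gamma<k/c$, error zero is attainable.*
2. *If $\gamma\ge k/c$, the least attainable error is $\rho$.*
3. *If $\gamma\ge k/c$ and $k\ge2$, learners that output deterministic classifiers attain no level below $\xi/g$.*

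The proof is in A.1. For $\beta=1$, part 3 shows that the ERM guarantee $\Delta/(1-\gamma)$ cannot be improved. It exceeds $\rho$ whenever $\Delta>0$, and equals $2\rho$ for $k=2$ and $\gamma\ge3/4$.

We turn to the main result. Let $n_{\rm fix}(\varepsilon)$ be the least $n_0$ such that every class of dimension at most $d$ has a learner guaranteeing error at most $\rho+\varepsilon$, with probability at least $2/3$, for all $n\ge n_0$ in the fixed protocol. Define $n_{\rm fit}(\varepsilon)$ likewise. Write $L=d\log(cn)+\log(1/\delta)$.

**Theorem 2.** *In the fixed protocol, for every $k\ge1$, Algorithm 1 with $R=\infty$ satisfies, with probability at least $1-\delta$,*

$$\mathrm{Err}(\bar p)\le\rho+\frac{2\tau\gamma\xi}{\beta g}+\frac{CL}{\tau\kappa n}.\tag{4}$$

*Suppose also that $k\ge2$, $\gamma\ge k/c$, $\xi\le g/2$, $\varepsilon\le1/12$ and $d\ge2\log_2(8/\varepsilon^2)$. Then*

$$C^{-1}d\Psi\le n_{\rm fix}(\varepsilon)\le Cd\Psi\log(cd\Psi),\qquad \Psi=\frac{(1-\gamma)(\gamma\rho+\beta\varepsilon)}{(\beta-\gamma)^2\varepsilon^2}.$$

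*Here $C$ is an absolute constant.*

Under the PLE definition, the sample complexity is therefore

$$\tilde\Theta\left(\frac{d\,\gamma\Delta}{(1-\gamma)^2\varepsilon^2}+\frac{d}{(1-\gamma)\varepsilon}\right).$$

Under pointwise unreliability $\rho=0$, and error $\varepsilon$ costs

$$\tilde\Theta\left(\frac{d(1-\Delta)(1-\gamma)}{(1-\Delta-\gamma)^2\varepsilon}\right).$$

This gives the vanishing error that the PLE theorem sought, and the upper bound holds throughout $\Delta+\gamma<1$.

**Theorem 3.** *Fix $k\ge2$, $\gamma$ and $\beta$, and let constants depend on these three parameters. Suppose that $c\ge k/\gamma$, $\xi\le g/2$, $\varepsilon\le\rho/C$ and $d\ge C\log(1/\varepsilon)$, for a sufficiently large $C$. Then*

$$n_{\rm fit}(\varepsilon)=\begin{cases}\tilde\Theta(d\rho/\varepsilon^2)&\text{if }a_{m+1}<a_m,\\ \tilde\Theta(d\rho^3/\varepsilon^4)&\text{if }a_{m+1}\ge a_m,\end{cases}$$

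*where the notation hides a factor $\log(cd/\varepsilon)$. The upper bounds hold for every $d$.*

For $\beta=1$, the second case is equivalent to

$$\frac{k}{m+1}<\gamma\le\frac{k(m-1)+1}{m^2}.$$

Both cases thus occur in every interval $(k/(m+1),k/m]$ with $m>k$.

The upper bounds rest on two lemmas. The first says how many voters are enough.

**Lemma 1.** *Every vote satisfies $1-p_l\le2(1-\pi_l)$ for all $l$. Moreover:*

1. *$a$ is admissible for $R=\infty$.*
2. *$\min\{1/g,\ a(1+4/\sqrt R)\}$ is admissible for $R\ge16$.*
3. *If $a_{m+1}<a_m$, then $a$ is admissible for some finite $R=R_0(k,\gamma,\beta)$.*

The second says that the weight of the target grows whenever the learner's error exceeds what the shortfall accounts for.

**Lemma 2.** *For every $k$-set $S$, we have $\sum_l\pi_lr_l\le0$ and $|r_l|\le9/g$. If $A$ is admissible and the law of $S$ satisfies (1), then*

$$\mathbb E\,\frac1{1+\lambda r_y}\le1-\lambda'\,(1-p_y-A'b),\qquad \lambda'=\Big(1+\frac\tau4\Big)\lambda,\quad A'=A+\frac{2\tau\gamma}{\beta g}.$$

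The lemmas are proved in A.2 and A.3, and Theorems 2 and 3 in A.4 and A.5.

## 5 Numerical Illustration

We evaluate the formulas at $c=10$ and $k=4$, one of the CIFAR-10 configurations of PLE, with $\beta=1$. For $\gamma<0.4$ the optimal error is zero.

| $\gamma$ | 0.40 | 0.45 | 0.50 | 0.58 | 0.60 |
|---|---|---|---|---|---|
| Worst-case ERM error divided by $\Delta$ | 1.67 | 1.82 | 2.00 | 2.38 | 2.50 |
| Optimal error divided by $\Delta$ | 1.50 | 1.60 | 1.75 | 2.00 | 2.08 |
| Exponent of $1/\varepsilon$, fixed | 2 | 2 | 2 | 2 | 2 |
| Exponent of $1/\varepsilon$, fitted | 2 | 4 | 2 | 4 | 2 |

## 6 Conclusion

We have determined the best error obtainable from protective top-$k$ labels, and its sample cost for fixed and fitted mechanisms. A logarithmic gap remains, and the sample lower bounds assume $d\gtrsim\log(1/\varepsilon)$. The results assume a target in $\mathcal H$ and conditionally independent candidate sets. We do not claim that Algorithm 1 is computationally efficient.

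## A Appendix

We use three published facts.

- **(F1)** A class of Natarajan dimension at most $d$ induces at most $(nc^2)^d$ labelings of $n$ points (Natarajan, 1989).
- **(F2)** Suppose a family of events has at most $G$ traces on any $2n$ points. With probability at least $1-\delta$ over $n$ i.i.d. points, the true and empirical probabilities of every member satisfy $P-\hat P\le2\sqrt{P\log(4G/\delta)/n}$ (Boucheron et al., 2005, Theorem 5.1). Consequently $P\le(1+\tau)\hat P+4\log(4G/\delta)/(\tau n)$ for $\tau\in(0,1]$.
- **(F3)** Every $u\in[0,1]^c$ with sum $k$ is the vector of inclusion probabilities of a random $k$-set satisfying $\Pr(l,l'\in S)\le u_lu_{l'}$ for $l\ne l'$ (Srinivasan, 2001).

### A.1 Proof of Theorem 1

Inequality (4), whose proof does not use this subsection, shows that $\rho$ is attainable. If $\gamma<k/c$, then $q_y\ge k-(c-1)\gamma>\gamma$ at every instance. Applying (4) with $\beta=k-(c-1)\gamma$ and $\xi=0$ proves part 1. Assume from now on that $\gamma\ge k/c$.

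**Candidate laws.** The *clean law* is uniform on the $k$-sets containing $y$. It satisfies (1) and has no shortfall.

Choose $j\in\{\lfloor k/\gamma\rfloor,\lceil k/\gamma\rceil\}$ with $a_j=a$, so that $2\le j\le c$. Put $u=\min\{\gamma,k/j\}$. Since $ju\le k\le c\gamma$, (F3) gives a law $Q$ with inclusion probabilities $u$ on $[j]$ and at most $\gamma$ elsewhere. For $k\ge2$ it also gives a law $Q'$ with probabilities $\gamma$ on $\{1,2\}$ and at most $\gamma$ elsewhere.

For $y\in[j]$ and $0\le t\le1-u$, the *tilt of $Q$ by $t$* is the law

$$Q(S)\Big(1+\frac{t(s_y-u)}{u(1-u)}\Big).$$

It includes $y$ with probability $u+t$. By negative correlation no other inclusion probability increases, so (1) holds. Its $\chi^2$ divergence from $Q$ is $t^2/(u(1-u))$. Tilts of $Q'$ are defined with $\gamma$ in place of $u$.

**A hard family.** Let $M=2^d$ and $\mathcal X=\{x_0\}\sqcup[j]^M\sqcup[2]^M$. The hypothesis $h_i$, for $i\le M$, reads coordinate $i$ on both blocks and has $h_i(x_0)=1$. This class has dimension at most $d$. Spread masses $\mu$ and $\mu'$ uniformly on the two blocks. Put the rest on $x_0$, where the law is clean.

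Fix a predictor $p$. On the first block we may assume that it predicts in $[j]$. Its accuracy there against $h_i$, minus $1/j$, is the $L^2$ inner product of $p$ with $x\mapsto(\mathbb I(x_i=l)-1/j)_{l\in[j]}$. These $M$ functions are orthogonal, and they and $p$ have norm at most 1. By Bessel's inequality, the advantage exceeds $\varepsilon$ for at most $\varepsilon^{-2}$ indices. The same holds on the second block. Thus all but $2/\varepsilon^2$ targets satisfy

$$\mathrm{Err}(p)\ge\mu(1-1/j)+\mu'/2-\varepsilon.\tag{5}$$

Let $P_i$ be the law of the sample under $h_i$. Suppose that some $P_0$ satisfies $1+\chi^2(P_i\|P_0)\le\Lambda$ for all $i$. Cauchy–Schwarz gives $P_i(E)\le\sqrt{\Lambda P_0(E)}$ for every event $E$. Averaging over $i$, for every learner there is a target under which

$$\Pr[\text{(5) fails}]\le\sqrt{2\Lambda/(M\varepsilon^2)}.\tag{6}$$

**Part 2.** Take $\mu=\xi/(\beta-u)\le1$ and $\mu'=0$, and use $Q$ on the first block. The mean shortfall is $\xi$, and $\mu(1-1/j)=\rho$. The law of the sample does not depend on the target, so $\Lambda=1$ for every $n$. For large $M$, (6) forces error at least $\rho-\varepsilon$ with probability close to one.

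**Part 3.** Put mass $\xi/g$ on a single point with law $Q'$, and the rest on $x_0$. Let two hypotheses give this point the labels 1 and 2. Both meet the constraints and produce the same sample law. Under one of them, a deterministic output errs at this point with probability at least $1/2$. ∎

### A.2 Proof of Lemma 1

Sort $\pi$ decreasingly, and let $\hat\pi$ be the empirical distribution of the $R$ draws. Label $l$ wins if $\hat\pi_l>1/2$, so Markov's inequality gives $1-p_l\le2(1-\pi_l)$. For $R=\infty$ this is immediate.

**Part 1.** On the simplex of sorted vectors, both $e=1-\pi_1$ and $\beta-U$ are affine. The vertices are the uniform distributions on $[j]$. There $U=\min\{\gamma,k/j\}$, so the ratio is $a_j\le a$.

**Part 2.** The winner $w$ satisfies $\pi_1-\pi_w\le(\pi_1-\hat\pi_1)+(\hat\pi_w-\pi_w)$. Hence

$$\pi_1-\langle p,\pi\rangle\le\mathbb E\|\hat\pi-\pi\|_2\le R^{-1/2}.\tag{7}$$

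If $\pi_1\le3/4$, this is at most $4(1-\pi_1)/\sqrt R$. Otherwise, Chebyshev's inequality gives $\Pr(w\ne1)\le16(1-\pi_1)/R\le4(1-\pi_1)/\sqrt R$. In both cases $e\le(1+4/\sqrt R)(1-\pi_1)$, and part 1 applies. The value $1/g$ is always admissible, because $e\le1$ and $U\le\gamma$.

**Part 3.** Here $a=(1-1/m)/g$. Put $f=(m+1)\gamma-k$ and $s=\sum_{l>m}\pi_l$. Since $\pi_{m+1}\le s$, we have $\beta-U\ge g+fs$.

The inequality $a_{m+1}<a$ rearranges to $maf>1$. Choose $\eta\in(0,1]$ with $1+\eta\le maf$, and let $R=\lceil4m^2(m+1)^2/\eta^2\rceil$. It suffices to prove

$$\langle p,\pi\rangle\ge(1-s-\eta s)/m.$$

If $s\ge1/(2m+2)$, this follows from (7) and $\pi_1\ge(1-s)/m$.

Suppose $s<1/(2m+2)$. A label outside $[m]$ can win only if those labels together receive at least a $1/(m+1)$ fraction of the votes. By Chebyshev's inequality, this has probability at most $4(m+1)^2s/R\le\eta s$.

The vector $p$ is sorted in the same order as $\pi$. To see this for two labels, condition on the counts of all the others. Each of the two then wins with a probability given by the same nondecreasing function of its own count. The count of the more probable label is stochastically larger.

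Chebyshev's sum inequality now gives $\sum_{l\le m}p_l\pi_l\ge(1-\eta s)(1-s)/m$, as required. ∎

### A.3 Proof of Lemma 2

**Weighted mean.** The last term of (3) has $\pi$-mean zero, and $\zeta_i(1-\pi_i)=\nu(\pi_i-\theta)_+$. Therefore

$$\sum_l\pi_lr_l=e-\nu\beta+\nu\Big[\sum_{l\in S}\min\{\pi_l,\theta\}+\gamma\sum_l(\pi_l-\theta)_+\Big]\le e-\nu(\beta-U)=0.$$

**Range.** For every $l$, Lemma 1 gives $e\le(1-p_l)+(1-\pi_l)\le3(1-\pi_l)$. Since $g\nu\le e$, we get $g\zeta_l\le3\pi_l$. For any label $y$, put

$$z=1-\pi_y,\qquad \sigma_l=(s_l-\gamma)/g,\qquad r_0=1-p_y-g\nu.$$

Then

$$r_y=r_0+(g\nu+\tau z)\sigma_y-\sum_{l\ne y}(g\zeta_l+\tau\pi_l)\sigma_l.$$

It follows that

$$|r_0|\le\min\{1,3z\},\qquad |r_y-r_0|\le4\sum_{l\ne y}\pi_l(|\sigma_y|+|\sigma_l|).\tag{8}$$

In particular $|r_y|\le9/g$.

**First moment.** Now let $y$ be the true label. Put $\omega=\min\{q_y/\beta,1\}$, so that $b=\beta(1-\omega)$. Define

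$$X=1-p_y-Ab,\qquad G=\frac{\gamma(1-\omega)}g,\qquad P=\frac1g\sum_{l\ne y}\pi_l(q_y-q_l).$$

Write $\mathbb Er_y=X+J+\tau P$. By (1) and $\nu\le A$,

$$J=Ab-\nu(\beta-q_y)+\sum_{l\ne y}\zeta_l(\gamma-q_l)\ge(A-\nu)b\ge0.$$

By (1) again, $P+G\ge z[\beta\omega-\gamma+\gamma(1-\omega)]/g=z\omega$. Since $A\ge1/\beta$,

$$X\le\omega-p_y\le2z\omega-p_y(1-\omega).$$

Hence $T=J+P+2G-X/4$ satisfies

$$T\ge J+G+\frac{z\omega}2+\frac{p_y(1-\omega)}4,\tag{9}$$

and every term on the right is nonnegative. Two consequences are

$$P+2G\le T+\frac{z\omega}2\le2T,\qquad \frac{z\gamma}\beta\le z\omega+G\le2T.\tag{10}$$

**Second moment.** We have $\mathbb E(s_l-\gamma)^2\le\gamma(1-\gamma)+|q_l-\gamma|$ and $(\gamma-q_y)_+\le gG$. With (1), (10) and $\kappa\le g$, these give

$$\sum_{l\ne y}\pi_l(\mathbb E\sigma_y^2+\mathbb E\sigma_l^2)\le\frac{2z\gamma}{\beta\kappa}+\frac{P+2G}g\le\frac{6T}\kappa .$$

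By (8) and Cauchy–Schwarz, $\mathbb E(r_y-r_0)^2\le192T/\kappa$.

Next, $|r_0|\le p_y+(1-g\nu)$. Using $A\ge1/\beta$ and $\nu\le1/g$,

$$(1-\omega)(1-g\nu)=(1-\omega)(1-\beta\nu)+\nu\gamma(1-\omega)\le J+G.$$

So (8) and (9) give

$$r_0^2\le\omega|r_0|+(1-\omega)|r_0|\le3z\omega+p_y(1-\omega)+J+G\le6T.$$

Altogether $\mathbb Er_y^2\le396T/\kappa$, and thus $2\lambda\mathbb Er_y^2\le\tau T$.

**Conclusion.** We have $|\lambda r_y|\le1/2$, and $(1+v)^{-1}\le1-v+2v^2$ for $v\ge-1/2$. Hence $\mathbb E(1+\lambda r_y)^{-1}\le1-\lambda(\mathbb Er_y-\tau T)$. Finally,

$$\mathbb Er_y-\tau T=(1+\tau/4)X+(1-\tau)J-2\tau G\ge(1+\tau/4)(X-2\tau G),$$

and $X-2\tau G=1-p_y-A'b$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Take $A=a$. Let $h^\circ\in\mathcal H_0$ represent $h^*$. By (F1) and (F2), with probability at least $1-\delta/2$ the two disagree on mass $\eta=O(L/n)$. Condition on the instances used to build $\mathcal H_0$.

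Put $Y_t=(1+\lambda r_{h^\circ(x_t)})^{-1}$. By Lemma 2, the weights stay positive and their sum never increases. Therefore $\prod_tY_t\ge1/|\mathcal H_0|$.

Where $h^\circ(x_t)$ is the true label, Lemma 2 bounds the mean of $Y_t$. Elsewhere $Y_t\le1+18\lambda/g$, which exceeds that bound by at most $19\lambda'/g$. Given the past, we thus have

$$\mathbb E_tY_t\le\exp(-\lambda'D_t),\qquad D_t=\mathrm{Err}(p^t)-A'\xi-19\eta/g.$$

The product $\prod_tY_t\exp(\lambda'D_t)$ has mean at most 1. By Markov's inequality, with probability at least $1-\delta/2$,

$$\lambda'\sum_tD_t\le\log(2|\mathcal H_0|/\delta)=O(L).\tag{11}$$

Dividing by $\lambda'n'$ and using $\kappa\le g$ proves (4).

For $k\ge2$, (2) bounds the middle term of (4) by $4\tau\gamma\rho/\beta$. Take $\tau=\min\{1,\beta\varepsilon/(8\gamma\rho)\}$, with $\tau=1$ if $\rho=0$. Then $n\ge C'L\Psi$ suffices, which gives the upper bound on $n_{\rm fix}$.

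**Lower bound.** Use the family of A.1. The assumption on $d$ gives $\sqrt M\ge8/\varepsilon^2$. By (5) and (6), the success probability is at most $1/2$ under some target whenever

$$\mu(1-1/j)+\mu'/2\ge\rho+3\varepsilon\quad\text{and}\quad\Lambda\le\sqrt M.\tag{12}$$

*The linear term.* Take $\mu=\xi/(\beta-u)\le1/2$, with law $Q$ on the first block. Take $\mu'=6\varepsilon$. On the second block use the tilts $Q'_1,Q'_2$ of $Q'$ by $g$ toward the true label, which have no shortfall. Let $P_0$ use their average $\bar Q$ instead.

The two tilts differ only on sets with $s_1\ne s_2$. Those sets have $Q'$-mass at most $2\min\{\gamma,1-\gamma\}\le4\gamma(1-\gamma)$. On them,

$$|Q'_1-Q'_2|=\frac{gQ'}{\gamma(1-\gamma)},\qquad Q'_1+Q'_2\ge\frac{\beta Q'}\gamma.$$

Hence

$$\chi^2(Q'_y\|\bar Q)=\sum_S\frac{(Q'_1-Q'_2)^2}{2(Q'_1+Q'_2)}\le2\kappa.$$

We may take $\Lambda=\exp(12n\varepsilon\kappa)$, and (12) gives $n_{\rm fix}=\Omega(d/(\kappa\varepsilon))$.

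*The quadratic term.* We may assume $\varepsilon\le\rho/6$, since otherwise the linear term dominates. Set

$$\alpha=\frac{3\varepsilon}\rho,\qquad \mu=\frac{\xi}{(1-\alpha)(\beta-u)},\qquad \mu'=0.\tag{13}$$

Then $\rho\le\mu\le\min\{1,4\rho\}$ and $\mu(1-1/j)=\rho/(1-\alpha)\ge\rho+3\varepsilon$.

Tilt $Q$ by $t=\alpha(\beta-u)$ toward the true label, so that the mean shortfall is $\xi$. Let $P_0$ use $Q$. We have $\gamma/2\le u\le\gamma$, and $\beta-u\le1/a\le2g$ by (2). So we may take

$$\log\Lambda=\frac{n\mu t^2}{u(1-u)}\le\frac{288\,n\varepsilon^2g^2}{\rho\gamma(1-\gamma)}.$$

Now (12) gives $n_{\rm fix}=\Omega(d\gamma(1-\gamma)\rho/(g^2\varepsilon^2))$. The two bounds together give $\Omega(d\Psi)$. ∎

### A.5 Proof of Theorem 3

**Upper bounds.** Let $I_t$ be the set of examples not used before step $t$, so that $|I_t|\ge n/2$. A subscript $I_t$ denotes an average over this set.

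Condition on the instances and their laws. The representative $h^\circ$ is correct on the whole sample. Given the past, the next example is uniform in $I_t$, and its candidate set is a fresh draw from its law. The proof of (11) therefore applies with

$$D_t=\mathrm{Err}_{I_t}(p^t)-A'b_{I_t}.$$

Each $I_t$ is a uniform subset of fixed size. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963, Theorem 4). So with probability at least $1-\delta/4$, for all $t$,

$$b_{I_t}\le(1+\tau)\xi+O(L/(\tau n)).$$

Unconditionally, the instances in $I_t$ are i.i.d., because the shuffle is independent of them. Each $p^t$ is a mixture of deterministic plurality votes of $R$ members of $\mathcal H$. Here ties go to the tied label that appears first, which is uniform by exchangeability.

By (F1), these votes have log growth function $O(Rd\log(cn))$. The second inequality of (F2) is linear, so it extends to all their mixtures. With probability at least $1-\delta/4$, for all $t$,

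$$\mathrm{Err}(p^t)\le(1+\tau)\mathrm{Err}_{I_t}(p^t)+O(RL/(\tau n)).$$

Combining the three bounds with (2) and $A'\le3/g$,

$$\mathrm{Err}(\bar p)\le(1+\tau)^2(A\xi+4\tau\rho)+O\Big(\frac{(R+1/\kappa)L}{\tau n}\Big).$$

Let $\tau$ be a small constant times $\varepsilon/\rho$. If $a_{m+1}<a_m$, Lemma 1 allows $R=R_0$ and $A=a$. In general it allows $R=\lceil16/\tau^2\rceil$ and $A\le(1+\tau)a$. In either case $O(RL\rho/\varepsilon^2)$ examples suffice, which gives both upper bounds.

Both lower bounds use $\alpha$ and $\mu$ from (13). We describe mechanisms that meet the shortfall budget with high probability. When the budget would be exceeded, the mechanism uses clean laws everywhere instead. This changes the success probability by at most the probability of that event, so we analyze the unmodified mechanism.

**The exponent 2.** Use the quadratic construction of A.4 with tilt $2t$. The budget holds if at most $(1+\alpha)\mu n$ examples fall in the first block. By Chebyshev's inequality, this fails with probability at most $1/(\alpha^2\mu n)$.

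Take $n=\lfloor\eta_0d/(\mu\alpha^2)\rfloor$, with a constant $\eta_0$ small enough for (12). The success probability is at most $1/2+O(1/d)<2/3$. Hence $n_{\rm fit}=\Omega(d\rho/\varepsilon^2)$.

**The exponent 4.** Suppose $a_{m+1}\ge a_m$. Then $k/\gamma$ is not an integer, because $a_j$ decreases strictly for $j\ge k/\gamma$. So we may take $j=m+1\le c$ and $u=k/j<\gamma$.

Put $\sigma=\min\{u,\gamma-u\}>0$. For $v=\pm1$, let $Q^v$ be a law on $k$-subsets of $[j]$ that includes label 1 with probability $u+v\sigma$, label 2 with probability $u-v\sigma$, and the others with probability $u$. Both laws satisfy (1) whatever the true label is.

*Step 1: construction.* For small constants $\eta_1,\eta_2$ chosen below, let

$$\ell=\eta_1/\alpha^2,\qquad K=\lfloor\eta_2d\ell\rfloor,\qquad n=\lceil K\ell/\mu\rceil=\Theta(d\rho^3/\varepsilon^4).$$

Increasing $C$ in the theorem makes $\ell$ and $d$ as large as needed. Let $M=2^d$ and $\mathcal X=\{x_0\}\sqcup([K]\times[j]^M)$. As before, $h_i$ reads coordinate $i$ of $[j]^M$, and $x_0$ has label 1 and a clean law.

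Draw a uniform target index $i^*$ and independent parameters $\vartheta_{iz}\sim\mathrm{Beta}(2,2)$ for $i\le M$ and $z\le K$. An instance equals $x_0$ with probability $1-\mu$. Otherwise it has a uniform *cell* $z\in[K]$ and independent coordinates. Coordinate $i$ equals 1 with probability $2\vartheta_{iz}/j$, equals 2 with probability $2(1-\vartheta_{iz})/j$, and takes each other value with probability $1/j$.

Suppose cell $z$ contains $n_z$ examples. Let $N_z$ of them have true label in $\{1,2\}$, and let $B_z$ have true label 1. The mechanism draws a fresh $B'_z\sim\mathrm{Bin}(N_z,\vartheta_{i^*z})$ and sets

$$v_z=\mathrm{sign}(B_z-B'_z),$$

with a fair coin on ties. It uses $Q^{v_z}$ throughout the cell. Given $i^*$, the parameters and the cells of all examples, the $v_z$ are independent fair signs by symmetry.

*Step 2: the budget.* The total shortfall is

$$(\beta-u)\sum_zn_z-\sigma V,\qquad V=\sum_zv_z(2B_z-N_z).$$

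The budget is $(\beta-u)(1-\alpha)\mu n$. Except with probability $O(1/K)$, we have $\sum_zn_z\le(1+\alpha)\mu n$. Since $\mu n\le2K\ell$, it then suffices that $V\ge4\alpha K\ell/\sigma$.

Given all the $N_z$, the terms of $V$ are independent. They have second moments at most $N_z^2$ and, by symmetry, means $\mathbb E|B_z-B'_z|$. The difference $B_z-B'_z$ has second moment $2N_z/5$ and fourth moment at most $3N_z^2$. Hölder's inequality therefore gives $\mathbb E|B_z-B'_z|\ge\sqrt{N_z}/7$.

Each $N_z$ is binomial with mean in $[2\ell/j,4\ell/j]$. By Chebyshev's and Markov's inequalities, at least half of the cells have $N_z\ge\ell/j$, except with probability $O(1/\ell)$. In that case the conditional mean of $V$ is at least $K\sqrt{\ell/j}/14$.

The deviation of $V$ from its conditional mean has second moment $O(K\ell^2)$. Thus $V\ge K\sqrt{\ell/j}/28$, except with probability $O(1/\ell+\ell/K)$. Choose $\eta_1$ with $4\sqrt{\eta_1}/\sigma\le1/(28\sqrt j)$. The budget then fails with probability $O(1/\ell+1/d)$.

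*Step 3: each sign reveals little.* Draw two independent test instances $x,x'$ conditioned to differ from $x_0$. Condition on the cells of all training and test instances, and suppose that the two test cells differ. Let *column $i$* list the $i$-th coordinates of all these instances. With the parameters integrated out, the columns are i.i.d. from a law $P_0$ that is a product over cells.

Let $\phi_z$ be the conditional mean of $v_z$ given the part of column $i^*$ in cell $z$. Then $\mathbb E\phi_z=0$, and we claim that

$$\mathbb E\phi_z^2=O\big(1/(n_z+1)\big).\tag{14}$$

Drop the subscripts. The cell has at most one test instance, so the posterior of $\vartheta$ is $\mathrm{Beta}(B+e_1,N-B+e_2)$ with $e_1,e_2\in\{2,3\}$ and $e_1+e_2\le5$. Extend $B'$ by $e_1+e_2-1\le4$ further trials to obtain $W\sim\mathrm{Bin}(N+e_1+e_2-1,\vartheta)$.

By the beta–binomial identity, $\Pr(W\ge B+e_1\mid\vartheta,\text{column})$ is the posterior distribution function evaluated at $\vartheta$. Its posterior mean is therefore exactly $1/2$. Moreover, $v=1-2\,\mathbb I(W\ge B+e_1)$ unless $|B-B'|\le2$. Hence

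$$|\phi|\le2\Pr(|B-B'|\le2\mid\text{column}).$$

The atoms of a binomial law are $O((N\vartheta(1-\vartheta))^{-1/2})$. Also, $\vartheta$ is independent of $N$, and $\mathbb E[1/(\vartheta(1-\vartheta))]=6$. Jensen's inequality and $|\phi|\le1$ give $\mathbb E[\phi^2\mid N]=O(1/(N+1))$.

Finally $N\sim\mathrm{Bin}(n_z,2/j)$, and $\mathbb E[1/(Z+1)]\le1/((s+1)q)$ for $Z\sim\mathrm{Bin}(s,q)$. This proves (14).

Given $v$ and $i^*$, column $i^*$ has density $F_v=\prod_z(1+v_z\phi_z)$ with respect to $P_0$. The other columns are independent of it and keep the law $P_0$.

The same binomial inequality gives $\mathbb E\sum_z1/(n_z+1)\le K/\ell\le\eta_2d$. So there is an event $E$ of probability at least $0.99$, determined by the training cells, on which

$$\mathbb E_{P_0}F_v^2=\prod_z(1+\mathbb E\phi_z^2)\le\exp(O(\eta_2d))\le\sqrt M,\tag{15}$$

provided $\eta_2$ is small enough.

*Step 4: the learner gains little.* We may assume that the output $p$ predicts in $[j]$ away from $x_0$. Let $\Gamma$ be its accuracy there minus $1/j$. Then $\Gamma^2$ is the mean over $x,x'$ of

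$$\sum_{l,l'\in[j]}p_l(x)\,p_{l'}(x')\,\psi_{ll'}(i^*),\qquad \psi_{ll'}(i)=\Big(\mathbb I(x_i=l)-\frac1j\Big)\Big(\mathbb I(x'_i=l')-\frac1j\Big).$$

Test pairs in the same cell contribute at most $1/K$. For different cells, condition on the cells and on $v$, and assume $E$. The candidate sets are then independent of the columns and of $i^*$. Changing measure and averaging over $i^*$ bounds the conditional mean of the displayed sum by

$$\sum_{l,l'}\mathbb E_{P_0^{\otimes M}}\Big|\frac1M\sum_{i=1}^MF_v(\text{column }i)\,\psi_{ll'}(i)\Big|.$$

The $M$ summands are i.i.d., with second moment at most $\sqrt M$ by (15). Their mean is zero. Indeed, $v$ is independent of the parameters, so given $v$ the two test coordinates of the target are independent and uniform on $[j]$. Consequently,

$$\mathbb E[\Gamma^2\,\mathbb I_E]\le1/K+j^2M^{-1/4}.$$

The error is at least $\mu(1-1/j-\Gamma)\ge\rho+3\varepsilon-\mu\Gamma$. Since $\mu\le4\rho$, success requires $\Gamma\ge\alpha/6$. Including the budget failure, the success probability is at most

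$$0.01+\frac{36}{\alpha^2}\Big(\frac1K+j^2M^{-1/4}\Big)+O\Big(\frac1\ell+\frac1d\Big).$$

We have $K\alpha^2=\Theta(d)$, $\alpha\ge\varepsilon$ and $d\ge C\log(1/\varepsilon)$. So this is below $1/2$ for large $C$. Some fixed target and parameters are at least as hard as the average, which proves $n_{\rm fit}=\Omega(d\rho^3/\varepsilon^4)$. ∎
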